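# A short proof of the limit theorem for empirical likelihood abundance estimation from one-inflated capture–recapture data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capture–recapture counts are often heterogeneous and contain an excess of ones. For such data, Liu, Li, Liu and Zhang (2022) introduced a maximum empirical likelihood (EL) estimator of abundance. Their main theorem gives its asymptotic normality and the chi-square limit of the EL ratio. We derive this theorem from one exact identity: up to a constant, the log-EL is the conditional log-likelihood, minus a nonnegative penalty, plus a remainder from Stirling's formula. The proof solves no Lagrange equation and never differentiates in the abundance or in the probability of escaping capture. It treats the global maximizer without assuming consistency or compactness. We also make explicit two conditions absent from the original statement, and show that the statement is false if either is omitted.

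*Key words:* Abundance; Capture–recapture data; Conditional likelihood; Empirical likelihood; One-inflation.

## 1 Introduction

Ecologists and epidemiologists often need the size of a population that cannot be enumerated. A capture–recapture study records how many times each detected individual was seen, and a model for these counts is used to infer how many individuals were missed. The model should let capture probabilities vary with covariates. In many applications it should also allow for an excess of individuals seen exactly once (Godwin and Böhning, 2017).

The classical approach maximizes the conditional likelihood (CL) given capture and then forms a Horvitz–Thompson estimator (Huggins, 1989; Alho, 1990). In parametric models, Sanathanan (1972) showed that the conditional and full likelihood estimators are asymptotically equivalent. Cormack and Jupp (1991) compared Poisson and multinomial formulations, and Fewster and Jupp (2009) showed that the conditional and full estimators of abundance differ by a term of order one.

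Liu, Li and Qin (2017) obtained a full likelihood in the presence of covariates by treating their distribution with empirical likelihood (EL; Owen, 1990). Liu, Li, Liu and Zhang (2022), henceforth LLLZ, carried the method over to one-inflated counts. Two further papers are close to ours. Forcina and Bartolucci (2021) work with the covariate weights directly and split the likelihood into binomial, conditional and covariate factors, but take their asymptotics from Liu, Li and Qin (2017). Liu, Li and Liu (2022, Proposition 1) establish the equivalence of penalized EL and CL estimators in models without one-inflation.

The existing EL theory is formulated through a profile likelihood that contains an implicitly defined Lagrange multiplier. In LLLZ, the limiting information is the Schur complement of a matrix with five blocks of variables, one of which is that multiplier. This formulation does not show why the limit is the same as for the CL method. (The proofs in these EL papers are in online supplements that we have not consulted, so our comparison is with the method presented in their main texts.)

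We give a direct proof of the main theorem of LLLZ, which is Theorem 2.3 in the arXiv version. Our contribution has three parts. First, we write the log-EL exactly as the log-CL minus a nonnegative penalty, apart from a constant and a slowly varying term. The penalty essentially vanishes at the Horvitz–Thompson weights, so comparison with that one point locates the maximum. Second, we write the information matrix as a sum of three squares, which identifies the limiting covariance without block inversion. Third, we state the regularity conditions and show that they cannot be omitted.

Several ingredients are borrowed. Separating the CL from the full likelihood goes back to Sanathanan (1972), and rescaling to expected counts is suggested by the Poisson formulation. The bound used for the EL ratio is the duality underlying Owen (1990). Consistency of the CL is proved by a standard Hellinger argument, as in van de Geer (1993).

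Section 2 presents the model, the identity and the theorem. Section 3 concerns the regularity conditions, and Section 4 is a discussion. The proofs are in the Supporting Information that follows the references.

## 2 Empirical likelihood inference under one-inflation

### 2.1 Model and data

A closed population has $N$ members, with independent and identically distributed pairs $(X_i,Y_i)$ of a covariate vector and a capture count. Write $\theta=(\beta^\top,w)^\top$, where $\beta$ is unrestricted and $0<w\le1$. Given $X=x$, the count has mass function
$$
h(y,x;\theta)=wf(y,x;\beta)+(1-w)I(y=1).
$$
Here $f$ is either binomial with $K$ trials and success probability $g(x;\beta)=e^{\beta^\top x}/(1+e^{\beta^\top x})$, or Poisson with mean $e^{\beta^\top x}$. The mean and variance of $f$ are denoted by $e_f(x;\beta)$ and $v_f(x;\beta)$.

Only the pairs with $Y>0$ are observed, and we label them $(x_i,y_i)$, $i=1,\dots,n$. The capture probability and the mass function given capture are
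$$
\pi(x;\theta)=1-wf(0,x;\beta)\ge1-w,\qquad k(y,x;\theta)=\frac{h(y,x;\theta)}{\pi(x;\theta)}\quad(y\ge1).
$$
We set $k(0,x;\theta)=1$ and $\pi_i=\pi(x_i;\theta)$. The log-CL and the Horvitz–Thompson sum are
$$
L(\theta)=\sum_{i=1}^n\log k(y_i,x_i;\theta),\qquad H(\theta)=\sum_{i=1}^n\frac1{\pi_i}.
$$

### 2.2 Abundance estimation

Give $x_i$ the weight $p_i>0$, where $\sum_ip_i=1$. The probability of escaping capture is then $\alpha=\sum_ip_i(1-\pi_i)$, and the log-EL of LLLZ is
$$
\widetilde\ell(N,\theta,p)=\log\binom Nn+(N-n)\log\alpha+\sum_{i=1}^n\log h(y_i,x_i;\theta)+\sum_{i=1}^n\log p_i .
$$
The abundance $N\ge n$ may range over the integers or over the reals.

LLLZ first maximize over the weights that give a prescribed $\alpha$, and then over $(N,\theta,\alpha)$. This is the same as maximizing $\widetilde\ell$ over $(N,\theta,p)$. We let $(\widehat N,\widehat\theta,\widehat p)$ be any estimator that attains the supremum to within $o_p(1)$, which includes every exact maximizer. Let $\widehat\alpha$ be the corresponding value of $\alpha$. The EL ratio is
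$$
R(N)=2\Big\{\sup_{N',\theta,p}\widetilde\ell(N',\theta,p)-\sup_{\theta,p}\widetilde\ell(N,\theta,p)\Big\}.
$$

### 2.3 Decomposition of the log-EL

Let $\psi(u)=u-1-\log u\ge0$, and define
$$
u_i=Np_i\pi_i\ \ (1\le i\le n),\qquad u_0=\frac{N\alpha}{N-n},\qquad
\Delta=\sum_{i=1}^n\psi(u_i)+(N-n)\psi(u_0).
$$
Each $u_i$ is the ratio of an expected count to an observed count. At $N=n$, the last term of $\Delta$ is read as its limit $N\alpha$. Also put
$$
s(x)=\log\Gamma(x+1)-x\log x+x,\qquad c(N)=s(N)-s(N-n).
$$

**Proposition 2.1.** *For every $(N,\theta,p)$, the following hold.*

(a) *The shifted log-EL $\Lambda=\widetilde\ell+n+\log n!$ satisfies*
$$
\Lambda(N,\theta,p)=L(\theta)-\Delta+c(N).\tag{1}
$$

(b) *We have $c(N)\le\frac12\log(1+n)+C$ for an absolute constant $C$. Moreover, $c(N)=\frac12\log\{N/(N-n)\}+o(1)$ as $N-n\to\infty$.*

(c) *Both $|N(1-\alpha)-n|$ and $(1-w)|N-H(\theta)|$ are at most $\Delta+2\sqrt{n\Delta}$.*

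The penalty $\Delta$ is zero when $N=H(\theta)$ and $p_i\propto1/\pi_i$. By part (c), a small penalty forces $N$ to be near $H(\theta)$ and $1-\alpha$ to be near $n/N$.

### 2.4 Asymptotic property

Let $(N_0,\theta_0,\alpha_0)$ be the true value, and put $\gamma=1-\alpha_0$ and $a^{\otimes2}=aa^\top$. In the formulas below, $f_y=f(y,X;\beta_0)$, $h_1=h(1,X;\theta_0)$ and $\pi_0=\pi(X;\theta_0)$, while $e_f$ and $v_f$ are evaluated at $(X;\beta_0)$. Following LLLZ, set $\varphi=\mathbb E(1/\pi_0)$ and
$$
\begin{aligned}
V_{22}&=w_0\,\mathbb E\Big[\Big\{\frac{f_0e_f^2}{\pi_0}-v_f+\frac{(1-w_0)f_1(1-e_f)^2}{h_1}\Big\}X^{\otimes2}\Big],\\
V_{23}&=\mathbb E\Big[\Big\{\frac{f_1(1-e_f)}{h_1}-\frac{f_0e_f}{\pi_0}\Big\}X\Big],\\
V_{33}&=\mathbb E\Big\{\frac{f_0^2}{\pi_0}-\frac{(1-f_1)^2}{h_1}-\frac{1-f_0-f_1}{w_0}\Big\},\\
V_{24}&=\mathbb E(w_0f_0e_fX/\pi_0),\qquad V_{34}=-\mathbb E(f_0/\pi_0).
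\end{aligned}
$$
We collect these quantities as
$$
J=-\begin{pmatrix}V_{22}&V_{23}\\V_{23}^\top&V_{33}\end{pmatrix},\qquad q=\begin{pmatrix}V_{24}\\V_{34}\end{pmatrix},\qquad \tau=\varphi-\frac1\gamma .
$$
The blocks of LLLZ that belong to the multiplier are $\gamma^2q$, $\gamma^2\varphi$ and $V_{55}=\gamma^4\tau$. Their information matrix is therefore
$$
W=\begin{pmatrix}\gamma/\alpha_0&0&-1/\alpha_0\\0&J&-q\\-1/\alpha_0&-q^\top&1/\alpha_0-\varphi\end{pmatrix}+\frac1\tau\begin{pmatrix}0\\q\\\varphi\end{pmatrix}^{\otimes2},
$$
and their asymptotic variance is $\sigma^2=\varphi-1+q^\top J^{-1}q$. Calling $W$ positive definite presupposes that it is defined, so that its entries are finite and $\tau\ne0$.

Finally, define
$$
\rho_\theta=\Big\{\frac{k(Y,X;\theta)}{k(Y,X;\theta_0)}\Big\}^{1/2},\qquad d(\theta)=\mathbb E(\rho_\theta-1)^2 .
$$
Thus $d(\theta)$ is an averaged squared Hellinger distance between conditional distributions. We use two regularity conditions.

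**(C1)** $\mathbb E|X|^2<\infty$.

**(C2)** If $f$ is binomial with $K=2$, then $\theta_0$ is identified, in the sense that $d(\theta_j)\to0$ implies $\theta_j\to\theta_0$.

Condition (C2) imposes nothing in the Poisson case or when $K\ge3$. The case $K=1$ does not arise, because then $J=0$ and $W$ is not positive definite.

**Theorem 2.2.** *Let $0<w_0<1$, let $W$ be positive definite, and assume (C1) and (C2). As $N_0\to\infty$,*

(a) $\sqrt{N_0}\,\{\widehat N/N_0-1,\ (\widehat\beta-\beta_0)^\top,\ \widehat w-w_0,\ \widehat\alpha-\alpha_0\}^\top\overset d\longrightarrow\mathrm N(0,W^{-1})$;

(b) $\sqrt{N_0}\,(\widehat N/N_0-1)\overset d\longrightarrow\mathrm N(0,\sigma^2)$;

(c) $R(N_0)\overset d\longrightarrow\chi_1^2$.

*Without (C2), the same conclusions hold when $\theta$ is restricted to a sufficiently small fixed ball centered at $\theta_0$.*

## 3 Role of the regularity conditions

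The statement in LLLZ lists neither (C1) nor (C2). The next result shows that positive definiteness of $W$ cannot replace them, and that the exponent in (C1) cannot be lowered.

**Proposition 3.1.** *Conclusion (a) of Theorem 2.2 fails in each of the following, although $0<w_0<1$ and $W$ is positive definite:*

(a) *a Poisson model with $\mathbb E|X|^r<\infty$, for any prescribed $0<r<2$;*

(b) *a binomial model with $K=2$ in which $X$ has moments of all orders.*

The proof of Theorem 2.2 does not use this proposition.

## 4 Discussion

Identity (1) explains why the EL and CL estimators have the same limit. For each $\theta$, the abundance and the weights can be chosen to remove the penalty, and near the truth only $L(\theta)$ is then left to vary. Fixing $N=N_0$ prevents this choice, and the resulting loss produces the chi-square limit.

Proposition 2.1(a) does not depend on the form of $h$, so it also applies to the one-inflated zero-truncated model of LLLZ. Our asymptotic argument uses the bound $\pi\ge1-w$, which is unavailable in that model and useless at $w_0=1$. We make no claim about those cases or about the score tests.

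## Supporting Information

### S1 Proof of Proposition 2.1

(a) We have $\sum_{i=1}^nu_i=N(1-\alpha)$ and $(N-n)u_0=N\alpha$, so the linear terms in $\Delta$ cancel. Hence
$$
-\Delta=\sum_{i=1}^n\log(p_i\pi_i)+(N-n)\log\alpha+N\log N-(N-n)\log(N-n).
$$
Since $h=k\pi$ at the observations,
$$
\widetilde\ell=L(\theta)-\Delta+\log\binom Nn-N\log N+(N-n)\log(N-n).
$$
The last three terms add up to $c(N)-n-\log n!$.

(b) The function $s(x)-\frac12\log(1+x)$ is continuous on $[0,\infty)$ and has a finite limit at infinity, by Stirling's formula. It is therefore bounded. Both claims follow, since $(1+N)/(1+N-n)\le1+n$.

(c) The inequality $\log u\le2(\sqrt u-1)$ gives $(\sqrt u-1)^2\le\psi(u)$, and so $|u-1|\le\psi(u)+2\sqrt{\psi(u)}$. By the Cauchy–Schwarz inequality,
$$
\sum_{i=1}^n|u_i-1|\le\Delta+2\sqrt{n\Delta}.
$$
Now use $N(1-\alpha)-n=\sum_{i=1}^n(u_i-1)$, $N-H(\theta)=\sum_{i=1}^n(u_i-1)/\pi_i$ and $\pi_i\ge1-w$. ∎

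### S2 Two lemmas

This section identifies $W$ and collects ordinary likelihood facts about $L$. Write $D=I(Y>0)$, $m(\theta)=\log k(Y,X;\theta)$ and $S=\nabla m(\theta_0)$, where $\nabla$ is the gradient in $\theta$. Then $L=\sum_{i\le N_0}m_i$ and $H=\sum_{i\le N_0}D_i/\pi(X_i;\theta)$ are sums of independent and identically distributed terms over the whole population. The letter $C$ denotes a generic constant.

**Lemma S1.** *Suppose that $0<w_0<1$ and that $W$ is defined.*

(a) $\mathbb E(S\mid X,D)=0$, $\ \mathbb ES^{\otimes2}=-\mathbb E\nabla^2m(\theta_0)=J$, *and* $q=\mathbb E\{\nabla\pi(X;\theta_0)/\pi_0\}$.

(b) *For scalars $a,b$ and a vector $t$,*
$$
(a,t^\top,b)\,W\,(a,t^\top,b)^\top=\frac{(\gamma a-b)^2}{\alpha_0\gamma}+t^\top Jt+\frac{(q^\top t+b/\gamma)^2}{\tau}.\tag{2}
$$
*In particular, $W$ is positive definite if and only if $J$ is positive definite and $\tau>0$.*

*Proof.* (a) Given $X$ and $D=1$, $S$ is the score of the mass function $k$, whose series can be differentiated termwise. When $D=0$, $m$ is zero. So $S$ is conditionally centered, and both $S^{\otimes2}$ and $-\nabla^2m(\theta_0)$ have conditional mean, given $X$, equal to
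$$
\sum_{y\ge1}\frac{(\nabla h)^{\otimes2}}h-\frac{(\nabla\pi)^{\otimes2}}{\pi_0},\qquad
\nabla h=\begin{pmatrix}w_0f_y(y-e_f)X\\f_y-I(y=1)\end{pmatrix},\quad
\nabla\pi=\begin{pmatrix}w_0f_0e_fX\\-f_0\end{pmatrix}.
$$
This gives the formula for $q$. The $\beta\beta$, $\beta w$ and $ww$ blocks of the matrix are
$$
\begin{gathered}
w_0\{v_f-f_0e_f^2-f_1(1-e_f)^2+w_0f_1^2(1-e_f)^2/h_1-w_0f_0^2e_f^2/\pi_0\}X^{\otimes2},\\
\{f_0e_f-f_1(1-e_f)-w_0f_1(1-f_1)(1-e_f)/h_1+w_0f_0^2e_f/\pi_0\}X,\\
(1-f_0-f_1)/w_0+(1-f_1)^2/h_1-f_0^2/\pi_0 .
\end{gathered}
$$
Since $\pi_0+w_0f_0=1$ and $h_1-w_0f_1=1-w_0$, their means are $-V_{22}$, $-V_{23}$ and $-V_{33}$.

(b) Write $q^\top t+\varphi b=(q^\top t+b/\gamma)+\tau b$ in the last term of $W$ and expand the square. The term $-2bq^\top t$ cancels. Outside the last square in (2), the coefficient of $b^2$ is $1/\alpha_0-\varphi+2/\gamma+\tau=1/(\alpha_0\gamma)$. This proves (2). The final assertion holds because the linear map
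$$
\mathcal A:(a,t,b)\mapsto(\gamma a-b,\ t,\ q^\top t+b/\gamma)
$$
is invertible. ∎

For the rest of Sections S2 and S3, assume the hypotheses of Theorem 2.2. Define
$$
B=\frac{n-N_0\gamma}{\sqrt{N_0}},\qquad T=\frac{J^{-1}\nabla L(\theta_0)}{\sqrt{N_0}},\qquad G=\frac{H(\theta_0)-N_0}{\sqrt{N_0}}.
$$
These variables are centered, with $\operatorname{var}B=\alpha_0\gamma$, $\operatorname{var}G=\varphi-1$ and $\operatorname{cov}(B,G)=\alpha_0$. By Lemma S1(a), $T$ has variance $J^{-1}$ and is uncorrelated with $B$ and $G$. The central limit theorem gives
$$
(B,\ T,\ G-B/\gamma)\overset d\longrightarrow\mathrm N(0,\Omega),\qquad Z:=G-q^\top T\overset d\longrightarrow\mathrm N(0,\sigma^2),\tag{3}
$$
where $\Omega=\operatorname{diag}(\alpha_0\gamma,J^{-1},\tau)$.

We use the following published uniform laws of large numbers. A class of functions is called Glivenko–Cantelli (GC) if sample means converge to expectations uniformly over it.

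* **(U1)** A family that is continuous in a parameter ranging over a compact set, and has an integrable envelope, is GC. Its mean is continuous in the parameter (Jennrich, 1969, Theorem 2).
* **(U2)** The class $\{x\mapsto\phi(\beta^\top x)\}$, with $\phi$ fixed, bounded and monotone, is a VC-subgraph class and hence GC (van der Vaart and Wellner, 1996, Sections 2.4 and 2.6).
* **(U3)** If $\mathcal F_1,\dots,\mathcal F_r$ are GC with integrable envelopes and $\phi:\mathbb R^r\to\mathbb R$ is continuous, then $\phi(\mathcal F_1,\dots,\mathcal F_r)$ is GC provided it has an integrable envelope (van der Vaart and Wellner, 2000, Theorem 3).

From now on, $t=\sqrt{N_0}(\theta-\theta_0)$ and $|t|_J^2=t^\top Jt$.

**Lemma S2.** *There is a constant $\kappa>0$ such that the following hold for any random sequence $\theta$.*

(a) *If $L(\theta)\ge L(\theta_0)-o_p(N_0)$, then $\theta\to_p\theta_0$ and, with probability tending to one,*
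$$
L(\theta)-L(\theta_0)\le t^\top JT-\kappa|t|^2.\tag{4}
$$

(b) *If $t=O_p(1)$, then $L(\theta)-L(\theta_0)=\frac12|T|_J^2-\frac12|t-T|_J^2+o_p(1)$.*

(c) *If $\theta\to_p\theta_0$, then $\{H(\theta)-N_0\}/\sqrt{N_0}=G-q^\top t+o_p(|t|)$.*

*Proof. Local behavior.* Take a closed ball $\mathcal B$ centered at $\theta_0$ on which $0<w<1$. We have
$$
m(\theta)=I(Y\ge2)\log\{wf(Y,X;\beta)\}+I(Y=1)\log h(1,X;\theta)-D\log\pi(X;\theta).
$$
The probabilities $f(0,x;\beta)$ and $f(1,x;\beta)$ have bounded first and second derivatives in $\beta^\top x$. Also, $h(1,x;\theta)$ and $\pi(x;\theta)$ are at least $1-w$. Hence on $\mathcal B$,
$$
-\nabla^2m(\theta)=I(Y\ge2)\,v_f(X;\beta)\operatorname{diag}(X^{\otimes2},0)+E(\theta),\qquad|E(\theta)|\le C(1+|X|^2),\tag{5}
$$
with $E$ continuous.

The first and third terms in the integrand of $V_{22}$ are bounded by $C|X|^2$. So (C1) and the finiteness of $V_{22}$ give $\mathbb E\{v_f(X;\beta_0)|X|^2\}<\infty$.

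Let $A(\theta)$ be the matrix in (5) with $v_f(X;\beta)$ replaced by $\min\{v_f(X;\beta),2v_f(X;\beta_0)\}$. Then $A(\theta)\le-\nabla^2m(\theta)$, $\mathbb EA(\theta_0)=J$, and (U1) applies to $A$. After shrinking $\mathcal B$, it follows that with probability tending to one, all eigenvalues of $-\nabla^2L$ exceed $2\kappa N_0$ throughout $\mathcal B$. Taylor's formula gives (4) on $\mathcal B$.

The derivative of $\log v_f$ in $\beta^\top x$ has modulus at most one, and $\max_i|X_i|=o_p(\sqrt{N_0})$ by (C1). So if $t=O_p(1)$, then with probability tending to one the truncation in $A$ has no effect between $\theta_0$ and $\theta$. On that segment $-N_0^{-1}\nabla^2L\to_pJ$ uniformly, which proves (b).

The gradient of $D/\pi(X;\theta)$ is bounded by $C(1+|X|)$ on $\mathcal B$ and has mean $-q$ at $\theta_0$. Thus (c) follows from (U1) and the mean value theorem.

*Consistency.* If $\theta$ is restricted to $\mathcal B$, then (4) already gives consistency in (a), and (C2) is not needed. For unrestricted $\theta$, we first show that $\{\rho_\theta\}$ is GC.

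In both models, $k$ is a function of $y$, $g=g(x;\beta)$ and $w$. For each $y$ it extends continuously to $(g,w)\in[0,1]^2$. The only point needing attention is $(0,1)$, where $\pi$ vanishes. Near that point,
$$
\sum_{y\ge2}k(y,x;\theta)\le\frac{1-f(0,x;\beta)-f(1,x;\beta)}{1-f(0,x;\beta)}\longrightarrow0 .
$$
By Tietze's theorem, $\rho_\theta$ is therefore a continuous function on $\mathbb R^4$ evaluated at $Y$, $g(X;\beta)$, $w$ and $k(Y,X;\theta_0)^{-1/2}$. The last variable is also an envelope for $\rho_\theta$. By the Cauchy–Schwarz inequality, its conditional mean given $X$ is at most
$$
\sum_{y\ge0}h(y,X;\theta_0)^{1/2}\le C\big[\mathbb E\{(1+Y)^2\mid X\}\big]^{1/2}\le C\{1+e_f(X;\beta_0)\}.
$$
The right side is bounded in the binomial case. In the Poisson case it is integrable, because $e_f=v_f$ is bounded on $|X|\le1$ and $\mathbb E(v_f|X|^2)<\infty$. In particular $Y$ is integrable, and (U2) and (U3) show that $\{\rho_\theta\}$ is GC.

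Since $\mathbb E\rho_\theta^2=1$, we have $2\mathbb E(\rho_\theta-1)=-d(\theta)$. Hence, uniformly in $\theta$,
$$
\frac{L(\theta)-L(\theta_0)}{N_0}\le\frac2{N_0}\sum_{i\le N_0}(\rho_{\theta,i}-1)=-d(\theta)+o_p(1).
$$
The hypothesis of (a) thus gives $d(\theta)\to_p0$.

It remains to check that $d(\theta_j)\to0$ implies $\theta_j\to\theta_0$. For $K=2$ this is (C2). In the other cases, every subsequence has a further subsequence along which $k(y,X;\theta_j)\to k(y,X;\theta_0)$ almost surely for $y=2,3$. The ratio $k(3,x;\theta)/k(2,x;\theta)$ is a constant multiple of $e^{\beta^\top x}$, so $(\beta_j-\beta_0)^\top X\to0$ almost surely. Because $J$ is positive definite, $X$ is not concentrated on a proper subspace, and so $\beta_j\to\beta_0$. Then $1/w=f(0,x;\beta)+f(2,x;\beta)/k(2,x;\theta)$ gives $w_j\to w_0$. ∎

### S3 Proof of Theorem 2.2

Put $M=L(\theta_0)+\frac12|T|_J^2-\frac12\log\alpha_0$. By Proposition 2.1(a,b) and Lemma S2(b), every random point $(N,\theta,p)$ with
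$$
N/N_0\to_p1\quad\text{and}\quad t=O_p(1)\tag{6}
$$
satisfies
$$
\Lambda=M-\tfrac12|t-T|_J^2-\Delta+o_p(1).\tag{7}
$$

**Step 1: every random point with $\Lambda\ge L(\theta_0)-O_p(1)$ satisfies (6).** For such a point, Proposition 2.1(a,b) gives
$$
L(\theta)-L(\theta_0)\ge\Delta-O_p(\log N_0).
$$
By Lemma S2(a), $\theta\to_p\theta_0$ and the left side is at most $O_p(1)$. Hence $\Delta=O_p(\log N_0)$. Proposition 2.1(c) and Lemma S2(c) now give $N/N_0\to_p1$, so that $c(N)=O_p(1)$. Returning to (1), we obtain $L(\theta)-L(\theta_0)\ge-O_p(1)$, and (4) yields $t=O_p(1)$.

**Step 2: the maximum.** Consider the point
$$
t=T,\qquad N=\lceil H(\theta)\rceil,\qquad p_i=\frac1{H(\theta)\pi_i}.
$$
It satisfies (6). Writing $H=H(\theta)$, we have $u_i=N/H$ for $1\le i\le n$ and $u_0=(N/H)(H-n)/(N-n)$. Both values are $1+O_p(N_0^{-1})$, because $(H-n)/N_0\to_p\alpha_0>0$. Thus $\Delta=o_p(1)$, and $\Lambda=M+o_p(1)$ at this point.

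The estimator does at least as well, up to $o_p(1)$. By Step 1 it satisfies (7), in which both subtracted terms are nonnegative. Therefore
$$
\widehat t=T+o_p(1),\qquad\widehat\Delta=o_p(1),\qquad\sup\Lambda=M+o_p(1).\tag{8}
$$

**Step 3: parts (a) and (b).** Let $\widehat a=\sqrt{N_0}(\widehat N/N_0-1)$ and $\widehat b=\sqrt{N_0}(\widehat\alpha-\alpha_0)$. By (8) and Proposition 2.1(c),
$$
\widehat N=H(\widehat\theta)+o_p(\sqrt{N_0}),\qquad\widehat N(1-\widehat\alpha)=n+o_p(\sqrt{N_0}).
$$
The first relation and Lemma S2(c) give $\widehat a=Z+o_p(1)$, which proves (b) by (3).

The second relation shows that $\widehat\alpha\to_p\alpha_0$, and can be written as $(1-\widehat\alpha)\widehat a-\widehat b=B+o_p(1)$. Hence $\gamma\widehat a-\widehat b=B+o_p(1)$, and
$$
\mathcal A(\widehat a,\widehat t,\widehat b)=(B,\ T,\ G-B/\gamma)+o_p(1)\overset d\longrightarrow\mathrm N(0,\Omega).
$$
Identity (2) says that $W=\mathcal A^\top\Omega^{-1}\mathcal A$. This proves (a).

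**Step 4: part (c).** Fix $N=N_0$, which exceeds $n$ with probability tending to one, and let $t=O_p(1)$. We claim that
$$
\inf_p\Delta=\frac{(G-q^\top t)^2}{2(\varphi-1)}+o_p(1).\tag{9}
$$
In this step, sums run over $1\le i\le N_0$. Put $z_i=D_i/\pi(X_i;\theta)-1$. These numbers are uniformly bounded with probability tending to one. Let $\bar z$ and $\varsigma^2$ be their sample mean and variance, with divisor $N_0$. Lemma S2(c) and (U1) give
$$
\sqrt{N_0}\,\bar z=G-q^\top t+o_p(1),\qquad\varsigma^2\to_p\varphi-1>0 .
$$
Set $u_i=u_0$ for $i>n$. Then $\Delta=\sum\psi(u_i)$, and every weight vector satisfies
$$
\sum u_i=N_0,\qquad\sum u_iz_i=0.\tag{10}
$$
Conversely, any positive solution of (10) that is constant on $i>n$ arises from the weights $p_i=u_i/(N_0\pi_i)$, $i\le n$.

Let $\lambda=\bar z/\varsigma^2=O_p(N_0^{-1/2})$. The choice $u_i=1-\lambda(z_i-\bar z)$ is such a solution, and it gives $\Delta=N_0\bar z^2/(2\varsigma^2)+o_p(1)$. On the other hand, for any weights, summing $\psi\{u_i(1+\lambda z_i)\}\ge0$ and using (10) gives
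$$
\Delta\ge\sum\log(1+\lambda z_i)=\frac{N_0\bar z^2}{2\varsigma^2}+o_p(1).
$$
This proves (9). Together with (7), it gives
$$
\sup_p\Lambda(N_0,\theta,p)=M-\tfrac12Q(t)+o_p(1),\qquad Q(t)=|t-T|_J^2+\frac{(G-q^\top t)^2}{\varphi-1}.
$$
Since $Z=q^\top(t-T)+(G-q^\top t)$, the Cauchy–Schwarz inequality yields $Q(t)\ge Z^2/\sigma^2$. Equality holds at $t=T+J^{-1}qZ/\sigma^2$, which is $O_p(1)$.

The supremum of $\Lambda$ at $N=N_0$ is therefore at least $M-Z^2/(2\sigma^2)+o_p(1)$. By Step 1, points that attain it to within $o_p(1)$ have $t=O_p(1)$, so the reverse inequality holds too. With (8) and (3), we conclude that
$$
R(N_0)=Z^2/\sigma^2+o_p(1)\overset d\longrightarrow\chi_1^2 .\qquad∎
$$

### S4 Proof of Proposition 3.1

In both examples $\pi_0$ is not constant, so $\tau>0$ by Jensen's inequality. By Lemma S1, $W$ is then positive definite if its entries are finite and the components of $S$ are linearly independent.

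(a) Let $U$ be exponential with rate $\nu\in(r,2)$. Take the Poisson model with $X=(U^2,e^U)^\top$, $\beta_0=(-1,0)^\top$ and $w_0=1/2$. Then $\mathbb E|X|^r<\infty$. The entries of $W$ are finite, because each integrand is bounded by $C(1+e^{-U^2}|X|^2)$.

The values of $S$ at $Y=3$ and $Y=2$ differ by $(X^\top,0)^\top$, and the $w$-component of $S$ is positive at $Y=2$. Since $U^2$ and $e^U$ are linearly independent, so are the components of $S$.

Compare the estimator with the point of Step 2, using $t=0$ instead of $t=T$. This comparison needs no moment condition, and by (1) it gives
$$
L(\widehat\theta)\ge L(\theta_0)-O_p(\log N_0).\tag{11}
$$
We bound $L(\theta)-L(\theta_0)$ uniformly on $\mathcal T=\{|t|\le2,\ t_2\ge1\}$ by dividing the population into two groups.

Individuals with $U_i^2\le2\log N_0$ have $|X_i|\le N_0^{o(1)}$, and $v_f(X_i;\beta)\le2$ for $|t|\le2$ and large $N_0$. Their total score is centered, with variance at most $N_0J$. By (5), they contribute at most $O_p(1)+N_0^{o(1)}$.

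The remaining individuals have true Poisson mean at most $N_0^{-2}$. With probability tending to one, none of them has $Y_i\ge2$, and their terms $m_i(\theta_0)$ sum to $o(1)$. All their terms $m_i(\theta)$ are nonpositive. Fix $\delta\in(1/2,1/\nu)$. With probability tending to one, at least $N_0^{1-\nu\delta}/4$ of them have $Y_i=1$ and $U_i>\delta\log N_0$. For these, uniformly on $\mathcal T$,
$$
\beta^\top X_i\ge-2U_i^2+e^{U_i}/\sqrt{N_0}\to\infty,\qquad\text{so that}\qquad m_i(\theta)\to-\log2 .
$$
Hence $\sup_{\mathcal T}\{L(\theta)-L(\theta_0)\}\le-N_0^{1-\nu\delta}/10$ with probability tending to one. By (11), $\Pr(\widehat t\in\mathcal T)\to0$. Since $\mathcal T$ has nonempty interior, $\widehat t$ cannot have a nondegenerate normal limit.

(b) For $K=2$ and $\eta=e^{-\beta^\top x}$, we have $1/k(2,x;\theta)=(1+\eta)^2/w-\eta^2$. For $\xi>0$, define
$$
\zeta=(2\xi^2+6\xi+5)^{1/2}-2,\qquad x=(-\log\xi,\,-\log\zeta)^\top .
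$$
On this curve, $\theta_0=(1,0,1/3)^\top$ and $\theta_1=(0,1,1/2)^\top$ both give $1/k(2,x;\theta)=2\xi^2+6\xi+3$.

Let $F_0$ be the distribution of $x$ when $\log\xi$ is standard normal, and let $dF_1\propto\{\pi(x;\theta_0)/\pi(x;\theta_1)\}\,dF_0$. Both distributions have moments of all orders. The models $(\theta_0,F_0)$ and $(\theta_1,F_1)$ give the same distribution of $(X,Y)$ conditionally on capture.

The gradient of $k(2,x;\theta)$ is a nonzero multiple of $(x_1,x_2,\omega)^\top$, where
$$
\omega=\frac{(1+\eta)^2}{2w\eta\{1+(1-w)\eta\}}.
$$
At $\theta_0$ we have $\eta=\xi$. As $\xi\to0$, $\omega$ grows like $1/\xi$, $x_1$ grows like $\log(1/\xi)$, and $x_2$ has a nonzero limit. At $\theta_1$ we have $\eta=\zeta>\sqrt5-2$, so $\omega$ is positive and bounded. There only $x_1$ is unbounded as $\xi\to0$, while $x_2$ is unbounded as $\xi\to\infty$. In each case the three functions are linearly independent, so $W$ is positive definite in both models.

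Suppose that $\widehat\theta$ were consistent in both models. It would remain so if $N_0$ were drawn from a Poisson distribution with mean $\mu/\gamma$ and $\mu\to\infty$, where $\gamma$ is the capture probability of the model in question. But then $n$ is Poisson with mean $\mu$ in both models, and the observed data have the same distribution. This contradicts $\theta_0\ne\theta_1$. Hence conclusion (a) of Theorem 2.2 fails in at least one of the two models. ∎
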